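# From Spectra to Half-Spaces: Short Proofs of Local Convergence on Locally Polyak–Łojasiewicz Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Aich, Aich and Wade proved a local Polyak–Łojasiewicz (PL) inequality, and a linear rate for gradient descent, on a Locally Quasi-Convex Region (LQCR) where the Neural Tangent Kernel (NTK) is initially positive and varies slowly. Their proof uses Weyl's inequality, a gradient–kernel identity, the descent lemma and a recursion. We give a proof of a few lines that uses none of these. The directions in which a function decreases fill a half-space, whereas an LQCR confines them to a narrower cone. The loss is therefore constant on an LQCR, and both conclusions follow. This argument takes the descent constant to be positive and the word "region" in its usual sense, and it reveals that the hypotheses, so read, cannot all hold. We therefore also prove both conclusions, with the same constants, for arbitrary sets with the LQCR hypothesis deleted. That proof takes two displayed inequalities and no auxiliary lemma.

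## 1 Introduction

A standard way to prove linear convergence of gradient descent (GD) for a neural network is to bound the smallest NTK eigenvalue throughout a neighborhood of the initialization. The bound is converted into a PL inequality, which is then fed into Polyak's recursion. Aich, Aich and Wade [1] carry this out on the LQCRs of their earlier paper [2]. They obtain the PL constant $\mu=\lambda_0-L_\Theta r$ [1, Theorem 5.4] and the contraction factor $1-\eta\mu$ [1, Theorem 5.7]. We treat these two statements together as the main theorem.

**The question.** How many of those steps does the theorem require?

**The answer, and its limits.** On an LQCR with descent constant $\gamma>0$, it requires none of them: one directional derivative suffices. The proof is short because the LQCR condition is far stronger than intended. To establish the theorem without relying on that defect, we give a second proof that ignores the LQCR condition. It keeps the familiar kernel mechanism but omits the spectral stage.

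**Contributions.**

1. **A proof without the kernel.** We derive both conclusions from the fact that a half-space does not fit in a narrower cone (Lemma 5.2 and Theorem 5.3).
2. **A proof without the geometry.** Two inequalities give the theorem for every set and every $\gamma$, with the loss itself in place of the suboptimality gap (Theorem 5.5).
3. **A limitation of the LQCR definition.** With $\gamma>0$, the descent condition on a neighborhood of the initialization forces the initial NTK to be singular (Corollary 5.7).

**Paper organization.** Section 2 discusses earlier proofs, and Sections 3 and 4 give notation and definitions. Section 5 contains both proofs, which can be read independently. Section 6 works through an example, and Section 7 compares the arguments.

## 2 Related Work

### 2.1 PL inequalities and linear rates

The passage from a PL inequality to a linear rate is due to Polyak [3]. Its usual short form is in Karimi, Nutini and Schmidt [4, Theorem 1], and their retrospective [5] surveys later work. The rate in our second proof uses this argument. We apply it to the loss rather than the gap, as in the local PL and PL$^*$ analyses of Oymak and Soltanolkotabi [6] and Liu, Zhu and Belkin [7].

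### 2.2 Tangent kernel conditioning

The NTK was introduced by Jacot, Gabriel and Hongler [8]. Apart from [1], the closest proof is that of [7], which bounds the smallest kernel eigenvalue on a ball and deduces PL$^*$ from that bound (Theorems 2 and 1 of the arXiv version).

The PL ratio is known to be a Rayleigh quotient of the kernel at the residual; see Chatterjee [9] and Robin, Scaman and Lelarge [10]. Comparison with the initialization one vector at a time is also familiar. It underlies Weyl's inequality, and Fornasier, Sun and Ward [11] use it for Jacobians. Our second proof combines these two ideas, and we claim neither as new.

### 2.3 Quasi-convexity and the LQCR framework

At $\gamma=0$, the LQCR descent condition is a form of the classical first-order condition for quasi-convexity [12]. Strong quasi-convexity adds a margin that is quadratic in the distance between the two points [5, Section 2.1]. The LQCR margin is linear in that distance, so it survives differentiation. Our first proof rests on this observation and on the textbook description of descent directions. We know of no earlier statement of this consequence for LQCRs.

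## 3 Notation

Let $f_\theta$ be a scalar-output network, differentiable in its parameters $\theta\in\mathbb R^p$. It has at least one weight and one bias, so $p\ge2$. For data $(x_i,y_i)_{i=1}^n$, write $F(\theta)=(f_\theta(x_i))_{i=1}^n$, and let $J_\theta$ be the Jacobian of $F$. The loss and the empirical NTK are

$$
\mathcal L(\theta)=\frac1{2n}\|F(\theta)-y\|^2,
\qquad
\Theta_\theta=\frac1nJ_\theta J_\theta^\top .
$$

Vectors carry the Euclidean norm and matrices the operator norm. For a set $\mathcal R$, put $\mathcal L^*_{\mathcal R}=\inf_{\mathcal R}\mathcal L\ge0$. The GD iterates are $\theta^{(0)}=\theta_0$ and $\theta^{(t+1)}=\theta^{(t)}-\eta\nabla\mathcal L(\theta^{(t)})$.

We use $L$-smoothness on $\mathcal R$ in the form in which [1] applies it:

$$
\mathcal L(\phi)\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),\phi-\theta\rangle+\tfrac L2\|\phi-\theta\|^2
\qquad(\theta,\phi\in\mathcal R).
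\tag{1}
$$

This follows by integration whenever $\nabla\mathcal L$ is $L$-Lipschitz on the segment from $\theta$ to $\phi$. Only the second proof needs (1), and only for consecutive iterates.

## 4 From the Descent Condition to a Local PL Condition

**Definition 4.1 (LPLR [1]).** A set $\mathcal R$ is a *Locally Polyak–Łojasiewicz Region* with constant $\mu$ if

$$
\tfrac12\|\nabla\mathcal L(\theta)\|^2\ge\mu\,\big(\mathcal L(\theta)-\mathcal L^*_{\mathcal R}\big)
\qquad(\theta\in\mathcal R).
$$

**Definition 4.2 (LQCR [1, Definition 4.2]).** A region $\mathcal R$ is an *$(\alpha,\gamma)$-LQCR* if all $\theta,\phi\in\mathcal R$ satisfy the curvature bound

$$
\mathcal L(\phi)\ge\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),\phi-\theta\rangle-\tfrac\alpha2\|\phi-\theta\|^2
$$

and the descent condition

$$
\mathcal L(\phi)<\mathcal L(\theta)
\ \Longrightarrow\
\langle-\nabla\mathcal L(\theta),\phi-\theta\rangle\ge\gamma\,\|\phi-\theta\|\,\|\nabla\mathcal L(\theta)\|.
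\tag{2}
$$

**Remark 4.3 (Conventions).** The paper [1] describes $\mathcal R$ as a neighborhood of the initialization, but does not define "region" or state the range of $\gamma$. We take $\gamma>0$. By a *region* we mean a nonempty connected open set together with any part of its boundary, such as an open or closed ball. Theorem 5.5 needs neither convention.

## 5 Main Theoretical Results

### 5.1 Local conditioning and a flatness lemma

The kernel hypotheses are those of [1, Assumption 5.1].

**Assumption 5.1.** The set $\mathcal R$ contains $\theta_0$, and each of its points is within distance $r$ of $\theta_0$. Moreover:

- $\lambda_{\min}(\Theta_{\theta_0})\ge\lambda_0>0$;
- $\|\Theta_\theta-\Theta_\phi\|\le L_\Theta\|\theta-\phi\|$ for all $\theta,\phi\in\mathcal R$;
- $\mu:=\lambda_0-L_\Theta r>0$.

**Lemma 5.2 (Flatness).** *If (2) holds on a region $\mathcal R$ with $\gamma>0$, then $\mathcal L$ is constant on $\mathcal R$.*

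*Proof.* Suppose $g=\nabla\mathcal L(\theta)\ne0$ at an interior point $\theta$. Since $p\ge2$, there is a unit vector $v$ with

$$
0<\langle-g,v\rangle<\gamma\|g\|.
$$

For small $s>0$, the point $\phi=\theta+sv$ lies in $\mathcal R$, and the left inequality gives $\mathcal L(\phi)<\mathcal L(\theta)$. The right inequality then contradicts (2). So $\nabla\mathcal L$ vanishes on the connected interior of $\mathcal R$. Hence $\mathcal L$ is constant there, and by continuity on $\mathcal R$. ∎

### 5.2 Existence of LPLRs and linear convergence

**Theorem 5.3 ([1, Theorems 5.4 and 5.7]).** *Let $\mathcal R$ be an $(\alpha,\gamma)$-LQCR satisfying Assumption 5.1.*

*(a) $\mathcal R$ is an LPLR with constant $\mu=\lambda_0-L_\Theta r$.*

*(b) If $\mathcal L$ is $L$-smooth on $\mathcal R$, $0<\eta\le1/L$, and every GD iterate lies in $\mathcal R$, then*

$$
\mathcal L(\theta^{(t)})-\mathcal L^*_{\mathcal R}\le(1-\eta\mu)^t\,\big(\mathcal L(\theta_0)-\mathcal L^*_{\mathcal R}\big)
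\qquad(t\ge0).
$$

*Proof.* By Lemma 5.2, $\mathcal L-\mathcal L^*_{\mathcal R}=0$ on $\mathcal R$. Thus (a) reads $\frac12\|\nabla\mathcal L\|^2\ge0$, and (b) reads $0\le0$. ∎

**Remark 5.4 (What was used).** Only the descent condition and, in (b), containment of the iterates were used. The argument applies to every differentiable loss.

### 5.3 The same conclusions on an arbitrary set

The next theorem contains Theorem 5.3 however Definition 4.2 is read, since it does not refer to that definition.

**Theorem 5.5.** *Let $\mathcal R$ be any set satisfying Assumption 5.1.*

*(a) $\frac12\|\nabla\mathcal L\|^2\ge\mu\mathcal L\ge\mu(\mathcal L-\mathcal L^*_{\mathcal R})$ on $\mathcal R$.*

*(b) If $\mathcal L$ is $L$-smooth on $\mathcal R$, $0<\eta\le1/L$, and every GD iterate lies in $\mathcal R$, then $\mathcal L^*_{\mathcal R}=0$ and $\mathcal L(\theta^{(t)})\le(1-\eta\mu)^t\mathcal L(\theta_0)$ for all $t\ge0$.*

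*Proof.* **PL inequality.** Fix $\theta\in\mathcal R$ and put $u=(F(\theta)-y)/\sqrt{2n}$, so that $\mathcal L(\theta)=\|u\|^2$ and $\nabla\mathcal L(\theta)=\sqrt{2/n}\,J_\theta^\top u$. By Assumption 5.1 and Cauchy–Schwarz,

$$
\tfrac12\|\nabla\mathcal L(\theta)\|^2
=u^\top\Theta_{\theta_0}u+u^\top(\Theta_\theta-\Theta_{\theta_0})u
\ge(\lambda_0-L_\Theta r)\|u\|^2
=\mu\mathcal L(\theta).
\tag{3}
$$

Since $\mathcal L^*_{\mathcal R}\ge0$, this proves (a).

**Rate.** Put $\ell_t=\mathcal L(\theta^{(t)})$. By (1) with $\eta L\le1$, and then (3),

$$
0\le\ell_{t+1}\le\ell_t-\tfrac\eta2\|\nabla\mathcal L(\theta^{(t)})\|^2\le(1-\eta\mu)\,\ell_t .
\tag{4}
$$

If $\ell_0=0$, every $\ell_t$ is zero. Otherwise (4) at $t=0$ gives $0\le1-\eta\mu<1$, and we may iterate it. In both cases $\ell_t\le(1-\eta\mu)^t\ell_0$ and $\ell_t\to0$. As the iterates lie in $\mathcal R$, we get $\mathcal L^*_{\mathcal R}=0$. ∎

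**Remark 5.6 (Why no spectral lemma is needed).** The PL inequality at $\theta$ tests the kernel on a single vector, the residual. Inequality (3) estimates that one number directly, so the eigenvalues of $\Theta_\theta$ for $\theta\neq\theta_0$ never enter.

### 5.4 Scope and limitations

Lemma 5.2 also shows that, under Remark 4.3, the hypotheses of Theorem 5.3 are never met by a neighborhood of $\theta_0$.

**Corollary 5.7.** *If (2) holds with $\gamma>0$ on a set containing an open ball $B$ about $\theta_0$, then $\Theta_{\theta_0}$ is singular.*

*Proof.* By Lemma 5.2, $\mathcal L$ equals a constant $c$ on $B$. If $c=0$, then $F=y$ on $B$, so $J_{\theta_0}=0$. If $c>0$, then $F(\theta_0)-y$ is a nonzero vector with $J_{\theta_0}^\top(F(\theta_0)-y)=n\nabla\mathcal L(\theta_0)=0$. ∎

**Which statement to apply.** Theorem 5.5 is the form that has content for training. The corollary does not invalidate the calculations in [1], which never use (2).

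**Which definition is at issue.** Our statements concern the LQCR definition printed in [1], including its corrected sign. We have not examined the text of [2] or the corrigendum mentioned in [1].

## 6 Validation on an Exact Example

**Setup.** Take $f_\theta(x)=wx+b$ with $\theta=(w,b)$, inputs $\pm1$ and zero labels. Then $\mathcal L(\theta)=\frac12\|\theta\|^2$ and $\Theta_\theta=I$. Let $\mathcal R$ be the closed unit ball about $\theta_0=(1,0)$.

**Theorem 5.5 applies.** We may take $\lambda_0=\mu=L=1$ and $L_\Theta=0$. For $0<\eta\le1$, the iterates $(1-\eta)^t\theta_0$ stay in $\mathcal R$. All the hypotheses hold, and (3) is an equality.

**The descent condition fails for every $\gamma>0$.** For $0<s\le\frac12$, the point $\phi=(1-s^2,s)$ lies in $\mathcal R$ and has loss $\frac12(1-s^2+s^4)<\mathcal L(\theta_0)$. Condition (2) at $\theta_0$ requires $\gamma\le s/\sqrt{1+s^2}$, and this bound tends to zero with $s$. For $\gamma=0$, the condition holds by convexity.

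## 7 Discussion and Conclusion

**What has been removed.** The table lists the steps in each proof.

| Step | Proof in [1] | Section 5.2 | Section 5.3 |
|---|---|---|---|
| Weyl's inequality | yes | no | no |
| Eigenvalue lemma on all of $\mathcal R$ | yes | no | no |
| Gradient–kernel identity | yes | no | yes |
| Descent inequality and recursion | yes | no | yes |
| Half-space argument | no | yes | no |

**What is and is not claimed.** The first proof shares no step with the known one, but it depends on the conventions of Remark 4.3, under which the theorem is degenerate. The second proof covers every reading and yields a stronger statement. It shortens an argument that was already short, and it introduces no new convergence mechanism. Like [1], both proofs assume that the iterates stay in $\mathcal R$. Conditions that guarantee this on a ball are given in [6, 7, 9].

**Conclusion.** The theorem of [1] has a geometric hypothesis and a kernel hypothesis, and either one yields its conclusions in a few lines without the other. The geometric hypothesis does so by making the loss constant, so it is the one to drop in applications.

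## Broader Impact Statement

This note concerns proofs only and involves no datasets or deployed models.
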